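\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{rk}{Remark}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bS}{\boldsymbol{\Sigma}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\lmax}{\lambda_{\max}}

\begin{document}

\title{Sequential Detection of a Signal in Colored Complex Gaussian Noise: The Exact Joint Law of Roy's Largest Root over Nested Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chamain, Dharmawansa, Atapattu and Tellambura obtained the cumulative distribution function (c.d.f.) of Roy's largest root for a rank-one Gaussian signal in $m$-dimensional complex Gaussian noise of unknown covariance, given $p$ test samples and $n$ noise-only samples. We obtain the joint c.d.f. of this statistic over any finite number of looks at a growing data record. Both sample sizes may grow, the thresholds and the signal covariance are arbitrary, and the only size condition is $n\geq m$ at each look. The result is one $m\times m$ determinant of single-sensor probabilities. When the unnormalized root is compared with a common threshold, it reduces to a determinant whose order is the final value of $n-m$. For the detector that starts from one test sample and $n$ noise-only samples and adds one sample of each kind per look, we find the c.d.f. of the supremum $\Lambda$ over all looks in closed form. In the absence of a signal, $\Lambda^2-1$ has exactly the law of Roy's largest root for \emph{real} data with $m+1$ and $n$ degrees of freedom. This gives the exact receiver operating characteristic (ROC) of that detector. For a rank-one signal, a fixed false alarm probability and $m/n\to c\in(0,1)$, the detector has power one above the signal-to-noise ratio (SNR) $2c/(1-c)$ and asymptotically trivial power below it.
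\end{abstract}

\section{Introduction}

When the noise covariance at a sensor array is unknown, one can whiten the test data with a noise-only sample covariance matrix and compare the largest eigenvalue with a threshold \cite{NS}. This is Roy's largest root test. Chamain, Dharmawansa, Atapattu and Tellambura \cite[Thm.~1]{CDAT} expressed its c.d.f., for a rank-one signal and $p,n\geq m$, through a determinant of order $n-m+1$. Later work treats asymptotics \cite{CDAT2}, the case $p<m$ \cite{Def,SH}, and non-central alternatives \cite{DAES}. Determinantal formulas of order $m$ for a general covariance go back to Khatri \cite{Khatri}.

These results describe a detector that examines the data once. A receiver that keeps collecting samples will repeat the test, and the successive statistics are strongly dependent. Their marginal laws determine neither the overall false alarm probability nor the detection delay. Joint eigenvalue densities of nested matrices are known for Wishart matrices \cite{DW} and for several one-parameter Jacobi families \cite{FN,AMW,Sun}. The closest to our setting is that of Sun \cite{Sun}, which corresponds to the null hypothesis with $n$ fixed and $p\leq m$ increasing. Other sequential approaches include spectral monitoring of covariance changes \cite{Bao} and Bayes factors for multivariate linear models \cite{Lindon}. We know of no exact analysis of the repeated Roy test in which a signal is present and both samples grow.

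This paper provides such an analysis for complex Gaussian data with at least $m$ noise-only samples at each look. Theorem~\ref{main} gives the joint c.d.f. for any finite nested schedule, any thresholds and any covariance. For a common threshold, Theorem~\ref{common} retains the main advantage of \cite{CDAT}: the order of the determinant is the final value of $n-m$, whatever the number of looks and the rank of the signal. The c.d.f. studied in \cite{CDAT} is the case of one look and rank one. Theorem~\ref{open} treats infinitely many looks, with one new sample of each kind per look, and Theorem~\ref{real} identifies the resulting null law with a classical one. Existing tables and algorithms for the real one-look test therefore calibrate the complex open-ended test exactly. Theorem~\ref{asy} locates its sharp SNR threshold in high dimension.

Several ideas are borrowed. Our two lemmas are versions of the derivative principle of Kieburg and Zhang \cite{KZ} and the multiplicative convolution of Kieburg and K\"osters \cite{KK}, arranged to cover singular matrices. We apply them backwards in time, deleting one sample at each step. Theorem~\ref{real} is a Jacobi counterpart of the identities of Nguyen and Remenik \cite{NR} and FitzGerald and Warren \cite{FW}, which relate maxima of non-colliding Brownian paths to the Laguerre orthogonal ensemble; see also \cite{Fitz,Rahman}. The connections among Schur function sums, last passage times and orthogonal ensembles that we use are those of Baik and Rains \cite{BR}.

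We write $(\cdot)^\dagger$ for the conjugate transpose, $\bI_m$ for the identity matrix, $x_+=\max(x,0)$, and $\Delta(\mathbf{x})=\prod_{i<j}(x_j-x_i)$. The elementary symmetric and Schur polynomials are $e_l$ and $s_\kappa$. For a Hermitian matrix $\bM$ with eigenvalues $\lambda_i$, $\det f(\bM)=\prod_i f(\lambda_i)$. Determinants indexed by $i,j$ have order $m$, an empty determinant equals one, and $\binom{a}{b}=0$ unless $0\leq b\leq a$. Quotients by $\Delta$ are understood as limits when arguments coincide.

\section{Problem formulation}

The detector receives test samples $\mathbf{x}_1,\mathbf{x}_2,\ldots\sim\mathcal{CN}_m(\mathbf{0},\mathbf{S})$ and noise-only samples $\mathbf{n}_1,\mathbf{n}_2,\ldots\sim\mathcal{CN}_m(\mathbf{0},\mathbf{R})$. All samples are independent, and $\mathbf{R},\mathbf{S}$ are unknown and positive definite. The null hypothesis is $\mathcal{H}_0:\mathbf{S}=\mathbf{R}$. The alternative of \cite{CDAT} is $\mathcal{H}_1:\mathbf{S}=\mathbf{R}+\rho\mathbf{h}\mathbf{h}^\dagger$, with SNR $\gamma=\rho\mathbf{h}^\dagger\mathbf{R}^{-1}\mathbf{h}>0$. For $p\geq1$ and $n\geq m$, put
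\begin{gather*}
\bW_1(p)=\sum_{l=1}^p\mathbf{x}_l\mathbf{x}_l^\dagger,\qquad
\bW_2(n)=\sum_{l=1}^n\mathbf{n}_l\mathbf{n}_l^\dagger,\\
\bF(p,n)=\bW_2(n)^{-1/2}\bW_1(p)\bW_2(n)^{-1/2},
\end{gather*}
and let $\lmax(p,n)$ be the largest eigenvalue of $\bF(p,n)$. Multiplying every sample by $\mathbf{R}^{-1/2}$ preserves the spectra of all these $F$-matrices. We may therefore take the two covariances to be $\bS=\mathbf{R}^{-1/2}\mathbf{S}\mathbf{R}^{-1/2}$ and $\bI_m$. Denote the eigenvalues of $\bS$ by $\sigma_1,\ldots,\sigma_m$. Under $\mathcal{H}_1$ they are $1,\ldots,1,1+\gamma$. In Section~\ref{seccdf} they are arbitrary positive numbers.

A \emph{schedule} is a deterministic list of looks $(p_k,n_k)$ with
\[
1\leq p_1\leq\cdots\leq p_K,\qquad m\leq n_1\leq\cdots\leq n_K .
\]
Given thresholds $t_k>0$, the detector raises an alarm at the first $k$ for which $\lmax(p_k,n_k)>t_k$. A threshold $\mu_k$ for the normalized statistic of \cite{CDAT} corresponds to $t_k=p_k\mu_k/n_k$. The probability of no alarm in $K$ looks is
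\begin{equation}\label{jcdf}
F_{\bS}(t_1,\ldots,t_K)=\Pr\left(\lmax(p_k,n_k)\leq t_k,\ k\leq K\right).
\end{equation}
It determines the false alarm probability $P_F$, the detection probability $P_D$ and, as $K$ varies, the law of the alarm time.

For fixed noise-only samples, the event in (\ref{jcdf}) bounds operator norms of linear functions of the test samples, so it is convex and symmetric. By Anderson's inequality \cite{And}, the centered Gaussian measure of such a set does not increase when the covariance increases. Thus
\begin{equation}\label{mono}
\bS\preceq\bS'\quad\Longrightarrow\quad F_{\bS}\geq F_{\bS'} .
\end{equation}

\section{Joint C.D.F. of the Maximum Eigenvalues}\label{seccdf}

\subsection{Preliminaries}

Let $A_a$ and $B_b$ be the partial sums of two independent sequences of i.i.d. standard exponential variables, with $A_a=0$ for $a\leq0$. We use the convention $0/0=0$. Recall the beta--gamma property: $A_1/A_2,\ldots,A_{a-1}/A_a,A_a$ are independent.

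\begin{defn}
The $j$th \emph{pivot} $d_j(\bM)$ of a positive semidefinite matrix is the infimum of $\mathbf{a}\bM\mathbf{a}^\dagger$ over row vectors with $a_1=\cdots=a_{j-1}=0$ and $a_j=1$.
\end{defn}

Thus $d_j(\bZ\bZ^\dagger)$ is the squared distance from row $j$ of $\bZ$ to the span of the later rows, and $d_j(\bM+\epsilon\bI)\downarrow d_j(\bM)$ as $\epsilon\downarrow0$. If $\bM$ is positive definite of order $m$, the pivots lie between its extreme eigenvalues and are ratios of principal minors:
\[
d_j(\bM)=\frac{\det\bM_{[j,m]}}{\det\bM_{[j+1,m]}},\quad
d_j(\bM^{-1})=\frac{\det\bM_{[1,j-1]}}{\det\bM_{[1,j]}} .
\]
Each of the following matrices $\bC$ has a law invariant under unitary conjugation and has independent pivots.
\begin{enumerate}
\item[(a)] If $\bC\sim\mathcal{CW}_m(p,\bI_m)$ is complex Wishart with $p\geq1$, then $d_j(\bC)\sim A_{p-m+j}$.
\item[(b)] If $\bC^{-1}\sim\mathcal{CW}_m(n,\bI_m)$ with $n\geq m$, then $d_j(\bC)\sim1/B_{n-j+1}$.
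\item[(c)] If $\bC=\bI_p-\mathbf{u}\mathbf{u}^\dagger$, with $\mathbf{u}$ a uniform unit vector in $\mathbb{C}^p$, then $d_j(\bC)\sim A_{j-1}/A_j$.
\item[(d)] If $\bC=(\bI_m-\mathbf{v}\mathbf{v}^\dagger)^{-1}$, with $\mathbf{v}$ the first $m$ coordinates of a uniform unit vector in $\mathbb{C}^n$ and $n>m$, then $d_j(\bC)\sim B_{n-j+1}/B_{n-j}$.
\end{enumerate}
Facts (a) and (b) follow by Gram--Schmidt orthogonalization of independent Gaussian rows. For (c), write $|u_l|^2=(A_l-A_{l-1})/A_p$, so that $\det\bC_{[j,p]}=A_{j-1}/A_p$. For (d), write $|v_l|^2=(B_{n-l+1}-B_{n-l})/B_n$, so that the leading minor of order $j$ of $\bC^{-1}$ is $B_{n-j}/B_n$.

Let $D=x\,d/dx$. Let $\mathcal{A}$ be the algebra of bounded continuous real functions $h$ on $[0,\infty)$ that are smooth on $(0,\infty)$ and for which every $D^rh$ extends to a bounded continuous function on $[0,\infty)$. Boundedness forces $D^rh(0)=0$ for $r\geq1$. Hence, for any random variable $\xi\geq0$, the map $h\mapsto\E h(\xi\,\cdot)$ preserves $\mathcal{A}$ and commutes with $D$.

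\begin{defn}
For $h=(h_1,\ldots,h_m)\in\mathcal{A}^m$ and a positive semidefinite $m\times m$ matrix $\bM$, set
\begin{align*}
(\mathcal{L}h)(\mathbf{x})&=\prod_{i<j}\left(1+\frac{D_j-D_i}{j-i}\right)\prod_{l=1}^m h_l(x_l),\\
\Phi_h(\bM)&=\E\,(\mathcal{L}h)\left(\mathbf{d}(\bU\bM\bU^\dagger)\right),
\end{align*}
where $D_j=x_j\partial/\partial x_j$, $\mathbf{d}=(d_1,\ldots,d_m)$, and $\bU$ is a Haar unitary matrix.
\end{defn}

The function $\Phi_h$ is bounded and depends only on the spectrum. It is continuous on positive definite matrices, and $\Phi_h(\bM+\epsilon\bI_m)\to\Phi_h(\bM)$ as $\epsilon\downarrow0$. Also $\Phi_{(1,\ldots,1)}=1$.

\begin{lem}\label{ldet}
If $\bM$ has distinct positive eigenvalues $\lambda_i$, then
\begin{equation}\label{phidet}
\Phi_h(\bM)=\det\left[\lambda_i^{j-1}h_j(\lambda_i)\right]/\Delta(\boldsymbol{\lambda}).
\end{equation}
For every positive semidefinite $\bM$ and every $f\in\mathcal{A}$,
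\begin{equation}\label{mult}
\det f(\bM)\,\Phi_h(\bM)=\Phi_{fh}(\bM),
\end{equation}
where $fh=(fh_1,\ldots,fh_m)$.
\end{lem}
\begin{IEEEproof}
The Gelfand--Naimark integral \cite{GN,KK} states that, for all $\mathbf{s}\in\mathbb{C}^m$,
\[
\prod_{i<j}\Big(1+\frac{s_j-s_i}{j-i}\Big)\E\prod_l d_l(\bU\bM\bU^\dagger)^{s_l}
=\frac{\det[\lambda_i^{j-1+s_j}]}{\Delta(\boldsymbol{\lambda})}.
\]
This is (\ref{phidet}) for $h_j(x)=x^{s_j}$, and multilinearity extends it to polynomials. Both sides involve only derivatives of order less than $m$ on the interval between the extreme eigenvalues. Polynomial approximation in $C^{m-1}$ on that interval proves (\ref{phidet}). Equation (\ref{mult}) follows for distinct positive eigenvalues, then for positive definite $\bM$ by continuity, and in general by passing to the limit from $\bM+\epsilon\bI_m$.
\end{IEEEproof}

\begin{lem}\label{lconv}
Let $\bZ$ be a fixed $m\times N$ matrix of any rank. Let $\bC$ be a unitarily invariant, positive semidefinite $N\times N$ random matrix with independent pivots, and put $d_l(\bC)=0$ for $l\leq0$. Then
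\[
\E\,\Phi_h(\bZ\bC\bZ^\dagger)=\Phi_{\tilde h}(\bZ\bZ^\dagger),
\]
where $\tilde h_j(x)=\E h_j\left(x\,d_{N-m+j}(\bC)\right)$.
\end{lem}
\begin{IEEEproof}
Let $r$ be the rank of $\bZ$, and take $\bU$ independent of $\bC$. Almost surely the last $r$ rows of $\bU\bZ$ are linearly independent. Orthogonalizing them from the bottom gives a unitary $\bV$, depending only on $\bU$, with the following property. For each $j>m-r$, rows $j,\ldots,m$ of $\bY=\bU\bZ\bV$ span the same space as the coordinate vectors numbered $N-m+j,\ldots,N$. For these $j$, the definition of a pivot gives
\[
d_j(\bY\bC\bY^\dagger)=d_j(\bY\bY^\dagger)\,d_{N-m+j}(\bC),
\]
with $d_j(\bY\bY^\dagger)=|Y_{j,N-m+j}|^2$. For $j\leq m-r$, row $j$ lies in the span of the later rows, and both sides of the display vanish.

Given $\bU$, the matrix $\bU\bZ\bC\bZ^\dagger\bU^\dagger$ has the law of $\bY\bC\bY^\dagger$. Since the pivots of $\bC$ are independent and $D$ commutes with dilations, averaging $(\mathcal{L}h)(\mathbf{d}(\bY\bC\bY^\dagger))$ over $\bC$ gives $(\mathcal{L}\tilde h)(\mathbf{d}(\bU\bZ\bZ^\dagger\bU^\dagger))$. It remains to average over $\bU$.
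\end{IEEEproof}

\subsection{Finite Dimensional Analysis of the Joint C.D.F.}

The main theorem reduces the problem for $m$ sensors to problems for one sensor with shifted sample sizes.

\begin{thm}\label{main}
For every positive definite $\bS$, every schedule and all positive thresholds,
\begin{equation}\label{maineq}
F_{\bS}(t_1,\ldots,t_K)=\frac{\det\left[\sigma_i^{j-1}G_j(\sigma_i)\right]}{\Delta(\boldsymbol{\sigma})},
\end{equation}
where
\[
G_j(\sigma)=\Pr\left(\sigma A_{p_k-m+j}\leq t_kB_{n_k-j+1},\ k\leq K\right).
\]
More generally, for bounded Borel functions $f_1,\ldots,f_K$, the expectation $\E\prod_k\det f_k(\bF(p_k,n_k))$ equals the right side of (\ref{maineq}) with
\begin{equation}\label{Gf}
G_j(\sigma)=\E\prod_{k=1}^K f_k\left(\frac{\sigma A_{p_k-m+j}}{B_{n_k-j+1}}\right).
\end{equation}
\end{thm}
\begin{IEEEproof}
First let $f_k\in\mathcal{A}$. By merging repeated looks and inserting looks with $f_k=1$, we may assume that consecutive looks differ by exactly one sample. Write $\bF_k=\bF(p_k,n_k)$. Let $\mathcal{G}_k$ be the $\sigma$-field generated by $\bW_1(p_l),\bW_2(n_l)$ for $l\geq k$, so that $\mathcal{G}_{k-1}\supseteq\mathcal{G}_k$.

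\emph{Deleting one sample.} Fix $k\geq2$ and write $(p,n)=(p_k,n_k)$. Define $(\mathcal{T}_kh)_j(x)=\E h_j(x\xi_{k,j})$, where
\[
\xi_{k,j}=\begin{cases}
A_{p-m+j-1}/A_{p-m+j},& p_{k-1}=p-1,\\
B_{n-j+1}/B_{n-j},& n_{k-1}=n-1.
\end{cases}
\]
We claim that
\begin{equation}\label{back}
\E\left[\Phi_h(\bF_{k-1})\mid\mathcal{G}_k\right]=\Phi_{\mathcal{T}_kh}(\bF_k).
\end{equation}

In the first case, multiply $\bX=(\mathbf{x}_1\cdots\mathbf{x}_p)$ on the right by an independent Haar unitary matrix with last column $\mathbf{u}$. For every $\bS$ this preserves the joint law of the data and leaves the generators of $\mathcal{G}_k$ unchanged. It turns $\bF_{k-1}$ into $\bZ(\bI_p-\mathbf{u}\mathbf{u}^\dagger)\bZ^\dagger$, where $\bZ=\bW_2(n)^{-1/2}\bX$ and $\bZ\bZ^\dagger=\bF_k$. Lemma~\ref{lconv} and (c) give (\ref{back}).

In the second case, rotate $\mathbf{N}=(\mathbf{n}_1\cdots\mathbf{n}_n)$ in the same way. Then $\bW_2(n-1)$ becomes
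\[
\bW_2(n)^{1/2}(\bI_m-\mathbf{v}\mathbf{v}^\dagger)\bW_2(n)^{1/2},
\]
where $\mathbf{v}=\bW_2(n)^{-1/2}\mathbf{N}\mathbf{u}$. The matrix $\bW_2(n)^{-1/2}\mathbf{N}$ has orthonormal rows. Hence, given the unrotated data, $\bC=(\bI_m-\mathbf{v}\mathbf{v}^\dagger)^{-1}$ is distributed as in (d). The rotated $\bF_{k-1}$ has the spectrum of $\bF_k^{1/2}\bC\bF_k^{1/2}$, and Lemma~\ref{lconv} again gives (\ref{back}).

\emph{Iteration.} Put $h^{(1)}=(f_1,\ldots,f_1)$ and $h^{(k)}=f_k\,\mathcal{T}_kh^{(k-1)}$. By (\ref{mult}), (\ref{back}) and induction,
\[
\E\Big[\prod_{l\leq k}\det f_l(\bF_l)\,\Big|\,\mathcal{G}_k\Big]=\Phi_{h^{(k)}}(\bF_k).
\]
At the last look, $\bF_K$ has the spectrum of $\bW_1^{1/2}\bW_2^{-1}\bW_1^{1/2}$, and $\bW_1=\bS^{1/2}\bC\bS^{1/2}$ with $\bC$ as in (a). Applying Lemma~\ref{lconv} with (b) and then with (a) yields $\E\Phi_{h^{(K)}}(\bF_K)=\Phi_g(\bS)$, where
\[
g_j(\sigma)=\E h_j^{(K)}(\sigma\zeta_{K,j}),\qquad
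\zeta_{k,j}=\frac{A_{p_k-m+j}}{B_{n_k-j+1}}.
\]
For each $j$ we have $\zeta_{k-1,j}=\xi_{k,j}\zeta_{k,j}$, and $\xi_{2,j},\ldots,\xi_{K,j},\zeta_{K,j}$ are independent by the beta--gamma property. Unwinding the recursion for $h^{(K)}$ therefore shows that $g_j$ is the function (\ref{Gf}). For distinct $\sigma_i$, the assertion now follows from (\ref{phidet}).

\emph{Extension.} For distinct $\sigma_i$, both sides are linear in each $f_k$ and continuous under bounded pointwise limits. The algebra $\mathcal{A}$ contains the constants and the smooth compactly supported functions. The monotone class theorem thus extends the identity to all bounded Borel $f_k$. The left side is continuous in $\bS$, because the law of finitely many Gaussian samples is continuous in total variation. This covers repeated $\sigma_i$. Finally, $f_k=\mathbf{1}_{[0,t_k]}$ gives (\ref{maineq}).
\end{IEEEproof}

\begin{rk}
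The choice $f_k=1+(z_k-1)\mathbf{1}_{(t_k,\infty)}$ gives the joint generating function of the numbers of eigenvalues above the thresholds. Since looks may be repeated, Theorem~\ref{main} determines the joint law of all ordered eigenvalues at all looks.
\end{rk}

\begin{rk}
As an example, take $m=2$, looks $(1,2)$ and $(2,2)$, and thresholds $1$ and $2$. Then
\[
G_1(\sigma)=\frac{4(1+\sigma)}{(2+\sigma)^2},\qquad
G_2(\sigma)=\frac1{1+\sigma}-\frac{\sigma}{(2+\sigma)^2}.
\]
Under $\mathcal{H}_0$, (\ref{maineq}) is the Wronskian of $G_1$ and $\sigma G_2$ at $\sigma=1$, which equals $4/27$.
\end{rk}

With a common threshold, the order of the determinant can be changed from $m$ to $n_K-m$, and the entries become finite sums.

\begin{thm}\label{common}
For any positive definite $\bS$, any schedule and $t>0$, put $p=p_K$, $\alpha=n_K-m$, $q_i=\sigma_i/(\sigma_i+t)$ and
\[
r(y)=\max\left(\{0\}\cup\{p_k:n_k\leq y\}\right).
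\]
Then
\begin{equation}\label{commoneq}
F_{\bS}(t,\ldots,t)=\prod_{i=1}^m(1-q_i)^p\,\det\left[\Omega_{a,b}\right]_{a,b=1,\ldots,\alpha},
\end{equation}
where
\[
\Omega_{a,b}=\sum_{l=0}^m e_l(\mathbf{q})\binom{p-r(m+a-1)}{l+a-b}.
\]
\end{thm}
\begin{IEEEproof}
By continuity we may take the $\sigma_i$ distinct. Write $n=n_K$.

\emph{Lattice paths.} Merge the Poisson processes $(\sigma A_a)_{a\geq1}$ and $(tB_b)_{b\geq1}$. Record a step east for each point of the first and a step north for each point of the second. The steps are independent, and north has probability $q=\sigma/(\sigma+t)$. Let $\pi_q(x,y)$ be the probability that this path, started at $(x,y)$, never visits
\[
\mathcal{R}=\{(x,y)\in\mathbb{Z}_{\geq0}^2:x<r(y)\}.
\]
For the starting point $(m-j,j-1)$, the $k$th inequality in $G_j$ says that the path has reached abscissa $p_k$ before it reaches ordinate $n_k$. Therefore
\begin{equation}\label{path}
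G_j(\sigma)=\pi_q(m-j,j-1).
\end{equation}
Set $u_q(x,y)=(1-q)^xq^y\pi_q(x,y)$. Since $\sigma=tq/(1-q)$, rescaling rows and columns in (\ref{maineq}) gives
\[
F_{\bS}(t,\ldots,t)=\frac{\det[u_{q_i}(m-j,j-1)]}{\det[(1-q_i)^{m-j}q_i^{j-1}]}.
\]
For $y<m$ we have $r(y)=0$, and so $u_q(x,y)=u_q(x+1,y)+u_q(x,y+1)$. Consequently
\[
u_q(0,j-1)=\sum_{l=0}^{m-j}\binom{m-j}{l}u_q(m-j-l,j-1+l).
\]
The function $(1-q)^xq^y$ obeys the same relation. These column operations are unitriangular, whence
\begin{equation}\label{vertical}
F_{\bS}(t,\ldots,t)=\det[u_{q_i}(0,j-1)]/\Delta(\mathbf{q}).
\end{equation}

\emph{Linear conditions.} Fix $j$. Let $H(x,y)$ count the paths from $(0,j-1)$ to $(x,y)$ that avoid $\mathcal{R}$, and put $H(-1,y)=\delta_{y,j-1}$. Define the formal series $H_x(z)=\sum_{y\geq0}H(x,y)z^y$. Since $r(y)=p$ for $y\geq n$, the series $P_j=H_{p-1}$ is a polynomial of degree less than $n$. A path cannot visit $\mathcal{R}$ after reaching abscissa $p$, so
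\[
u_q(0,j-1)=(1-q)^pP_j(q).
\]
As $r$ is nondecreasing, the recursion for path counts gives $(1-z)H_x\equiv H_{x-1}$ modulo $z^{y+1}$ whenever $x\geq r(y)$. Let $\varphi_y(P)$ be the coefficient of $z^y$ in $(1-z)^{p-r(y)}P(z)$. Then
\begin{equation}\label{dual}
\varphi_y(P_j)=H(r(y)-1,y)=\delta_{y,j-1},\quad 0\leq y<n .
\end{equation}
For $r(y)\geq1$, the last equality holds because $(r(y)-1,y)\in\mathcal{R}$ and $y\geq m$.

\emph{Change of order.} Let $\chi(z)=\prod_i(z-q_i)$, and let $\mathcal{D}$ be the determinant of
\[
P_1,\ldots,P_m,\ \chi,\ z\chi,\ldots,z^{\alpha-1}\chi
\]
in the basis $1,z,\ldots,z^{n-1}$. Replacing each $P_j$ by its remainder modulo $\chi$ shows that $\mathcal{D}=\det[P_j(q_i)]/\Delta(\mathbf{q})$. Thus (\ref{vertical}) equals $\mathcal{D}\prod_i(1-q_i)^p$. On the other hand, the map $(\varphi_0,\ldots,\varphi_{n-1})$ is unitriangular in this basis. By (\ref{dual}),
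\[
\mathcal{D}=\det\left[\varphi_{m+a-1}(z^{b-1}\chi)\right]_{a,b=1,\ldots,\alpha}.
\]
Expanding $\chi=\sum_l(-1)^le_l(\mathbf{q})z^{m-l}$ shows that the entries are $(-1)^{a-b}\Omega_{a,b}$. The signs cancel in the determinant.
\end{IEEEproof}

\begin{rk}
For $K=1$ and $\boldsymbol{\sigma}=(1,\ldots,1,1+\gamma)$, (\ref{commoneq}) evaluates the c.d.f. of \cite[Thm.~1]{CDAT}. For $\alpha=0$ it reads $(t/(1+t))^{mp}(1+\gamma/(1+t))^{-p}$, as in \cite[Cor.~2]{CDAT}. For $K=1$ the determinant is the Toeplitz determinant of Gessel \cite{Gessel}, which also describes geometric last passage percolation; for the corresponding duality when $\bS=\bI_m$, see \cite{BCMS}.
\end{rk}

\subsection{Infinitely Many Looks}

From now on the looks are $(k,n+k-1)$ for $k\geq1$, where $n\geq m$ is the \emph{initial} number of noise-only samples, and $\alpha=n-m$. Define
\begin{gather*}
\Lambda=\sup_{k\geq1}\lmax(k,n+k-1),\\
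Q_n(\bth)=\frac{\det\left[\theta_i^{j-1}-\theta_i^{n+m-j}\right]}{\Delta(\bth)} .
\end{gather*}
The function $Q_n$ is a symmetric polynomial. Macdonald's bounded Littlewood identity \cite[Sec.~I.5, Ex.~16]{Mac} states that
\begin{equation}\label{mac}
Q_n(\bth)=Z(\bth)\sum_{\kappa:\,\kappa_1\leq n-m}s_\kappa(\bth),
\end{equation}
where $Z(\bth)=\prod_i(1-\theta_i)\prod_{i<j}(1-\theta_i\theta_j)$.

\begin{thm}\label{open}
For every positive definite $\bS$, $n\geq m$ and $t>0$,
\[
\Pr(\Lambda\leq t)=\begin{cases}
Q_n(\sigma_1/t,\ldots,\sigma_m/t),& t>\max_i\sigma_i,\\
0,& t\leq\max_i\sigma_i .
\end{cases}
\]
\end{thm}
\begin{IEEEproof}
As $K\to\infty$, the set $\mathcal{R}$ in (\ref{path}) increases to $\{y-x\geq n\}$. Along the path, $y-x$ is a simple random walk. It starts at $2j-1-m<n$, and the ratio of its upward and downward probabilities is $\theta=\sigma/t$. The gambler's ruin formula gives
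\[
G_j(\sigma)\longrightarrow1-\min(1,\theta)^{n+m+1-2j}.
\]
Substitution in (\ref{maineq}) proves the theorem for distinct $\sigma_i$; a row vanishes if some $\sigma_i\geq t$. The asserted formula is continuous in $\boldsymbol{\sigma}$, since $Q_n$ vanishes when an argument equals one. For a general $\bS$, approximate from above and below by matrices with distinct eigenvalues and use (\ref{mono}).
\end{IEEEproof}

\begin{rk}
The sum in (\ref{mac}) is also a determinant of order $\lfloor\alpha/2\rfloor$ \cite{Gessel,Stem}. With $c_k=\sum_le_l(\bth)e_{l+|k|}(\bth)$, it equals $\det[c_{a-b}+c_{a+b-1}]$ for even $\alpha$, and $\prod_i(1+\theta_i)\det[c_{a-b}-c_{a+b}]$ for odd $\alpha$.
\end{rk}

Under the null hypothesis, the law of $\Lambda$ reduces to a one-look distribution for real data.

\begin{thm}\label{real}
Let $\bS=\bI_m$ and $n\geq m$. Let $\bV_1,\bV_2$ be independent \emph{real} $m\times m$ Wishart matrices with identity covariance and with $m+1$ and $n$ degrees of freedom, respectively. If $\ell$ is the largest eigenvalue of $\bV_1\bV_2^{-1}$, then
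\[
\Lambda^2-1\ \overset{d}{=}\ \ell .
\]
\end{thm}
\begin{IEEEproof}
Fix $t>1$, and put $L=2\ln t$ and $b_j=(n+m+1-2j)/2>0$. We obtain the quantity
\[
\Xi(L)=\frac{\det\left[b_i^{j-1}-(-b_i)^{j-1}e^{-Lb_i}\right]}{\Delta(\mathbf{b})}
\]
as two different limits of the polynomials $Q$.

First, the two exponents in column $j$ of $Q_n$ are $(n+m-1)/2\mp b_j$. Expand the determinant by columns, and use
\[
\frac{\det[\theta_i^{l_j}]}{\Delta(\bth)}\longrightarrow
t^{-\sum_j(l_j-j+1)}\frac{\Delta(l_1,\ldots,l_m)}{\Delta(0,\ldots,m-1)}
\]
as all $\theta_i\to1/t$. Theorem~\ref{open} gives
\begin{align*}
\Pr(\Lambda\leq t)&=\sum_{\epsilon\in\{\pm1\}^m}\frac{\Delta(\epsilon_1b_1,\ldots,\epsilon_mb_m)}{\Delta(\mathbf{b})}\prod_{j:\epsilon_j=-1}(-t^{-2b_j})\\
&=\Xi(L).
\end{align*}

Second, take $\theta_i=e^{-Lb_i/N}$ and let $N\to\infty$. For any basis $\psi_1,\ldots,\psi_m$ of the polynomials of degree less than $m$, column operations give
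\[
Q_N(\bth)=\frac{\det[\psi_j(\theta_i)-\theta_i^{N+m-1}\psi_j(1/\theta_i)]}{\det[\psi_j(\theta_i)]}.
\]
The choice $\psi_j(z)=(N(1-z)/L)^{j-1}$ shows that $Q_N(\bth)\to\Xi(L)$. By (\ref{mac}) and the determinant formula for $s_\kappa$, we also have
\[
Q_N(\bth)=\frac{Z(\bth)}{\Delta(\bth)}\sum_{0\leq l_1<\cdots<l_m<N}\det\left[e^{-b_iLl_j/N}\right].
\]
This is a Riemann sum with mesh $L/N$, and
\[
\Big(\frac NL\Big)^m\frac{Z(\bth)}{\Delta(\bth)}\longrightarrow
C=\prod_ib_i\prod_{i<j}\frac{b_i+b_j}{b_i-b_j}.
\]
Hence $\Xi(L)$ is $C$ times the integral of $\det[e^{-b_iy_j}]$ over $0<y_1<\cdots<y_m<L$. Substitute $w_j=e^{-y_j}$ and note that $b_i-1=(n-m-1)/2+m-i$. We obtain
\[
\Pr(\Lambda\leq t)=C\int\prod_jw_j^{(n-m-1)/2}\prod_{i<j}(w_i-w_j)\,d\mathbf{w},
\]
where the integral is over $1>w_1>\cdots>w_m>t^{-2}$.

The integrand is proportional to the joint eigenvalue density of $\bV_2(\bV_1+\bV_2)^{-1}$ \cite[Thm.~3.3.4]{Muir}. Since $C$ does not depend on $L$ and $\Xi(L)\to1$ as $L\to\infty$, it is the normalizing constant. The smallest eigenvalue of that matrix is $1/(1+\ell)$. Thus $\Pr(\Lambda\leq t)=\Pr(1+\ell\leq t^2)$. Both sides vanish for $0<t\leq1$.
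\end{IEEEproof}

\section{ROC of the Sequential Maximum Eigenvalue Detector}

For a finite schedule, $P_F$ and $P_D$ are the values of $1-F_{\bS}$ under the two hypotheses, so Theorems~\ref{main} and~\ref{common} give the ROC. We now consider the open-ended detector with threshold $t>1$, which raises an alarm at some finite time exactly when $\Lambda>t$. The alternative is the rank-one hypothesis $\mathcal{H}_1$.

\begin{cor}\label{roc}
Let $n\geq m$ and $P_F\in(0,1)$. The open-ended detector has false alarm probability exactly $P_F$ when
\[
t=\sqrt{1+\ell^*},
\]
where $\ell^*$ is the $(1-P_F)$-quantile of the real root $\ell$ of Theorem~\ref{real}. It has $P_D=1$ if and only if $\gamma\geq t-1$. For $\gamma<t-1$,
\[
P_D=1-Q_n\left(\tfrac1t,\ldots,\tfrac1t,\tfrac{1+\gamma}t\right).
\]
In particular, for $n=m$ the ROC is parametrized by
\begin{align*}
P_F&=1-(1-t^{-1})^m(1-t^{-2})^{m(m-1)/2},\\
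P_D&=1-(1-P_F)\Big(1-\frac{\gamma}{t-1}\Big)_+\Big(1-\frac{\gamma}{t^2-1}\Big)^{m-1}.
\end{align*}
\end{cor}
\begin{IEEEproof}
Apply Theorems~\ref{open} and~\ref{real}. By (\ref{mac}), $Q_n\geq Z>0$ on $(0,1)^m$, and $Q_m=Z$.
\end{IEEEproof}

The quantile $\ell^*$ can be computed by Chiani's algorithm \cite{Chiani}. If the detector is stopped early, by any rule, its false alarm probability remains at most $P_F$. The next theorem shows that in high dimension the condition for power one is also the boundary for any nontrivial power. Let $F_1$ be the Tracy--Widom c.d.f. for real matrices, and put
\[
\mu_{m,n}=\ln\frac{n+m}{n-m},\qquad
\nu_{m,n}=\frac{(2mn)^{1/3}}{(n^2-m^2)^{2/3}}.
\]

\begin{thm}\label{asy}
Let $m,n\to\infty$ with $m/n\to c\in(0,1)$. Under $\mathcal{H}_0$, the variable $(\ln\Lambda-\mu_{m,n})/\nu_{m,n}$ converges in law to $F_1$. For fixed $P_F\in(0,1)$ and fixed $\gamma>0$, the detector of Corollary~\ref{roc} satisfies the following.
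\begin{enumerate}
\item If $\gamma>2c/(1-c)$, then $P_D=1$ for all large $m$.
\item If $\gamma<2c/(1-c)$, then $P_D\to P_F$.
\end{enumerate}
\end{thm}
\begin{IEEEproof}
Write $P_F^{m,n}(t)$ for the false alarm probability at threshold $t>1$.

\emph{A last passage representation.} Say that $w\sim\mathrm{Geo}(a)$ if $\Pr(w\geq k)=a^k$ for $k=0,1,\ldots$. For $\theta_i\in(0,1)$, take independent $w_{ii}\sim\mathrm{Geo}(\theta_i)$ and $w_{ij}\sim\mathrm{Geo}(\theta_i\theta_j)$, $1\leq j<i$. Set $T_{i,0}=0$, $T_{i,i}=w_{ii}+T_{i,i-1}$ and
\[
T_{i,j}=w_{ij}+\max(T_{i-1,j},T_{i,j-1}),\quad1\leq j<i .
\]
The Robinson--Schensted--Knuth correspondence for symmetric matrices identifies the right side of (\ref{mac}) with a probability \cite{BR}:
\begin{equation}\label{lpp}
Q_n(\bth)=\Pr(T_{m,m}\leq n-m).
\end{equation}
As $T_{m,m}$ is nondecreasing in $m$, it follows that
\begin{equation}\label{sand}
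P_F^{m-1,n-1}(t)\leq P_F^{m,n}(t)\leq P_F^{m+1,n+1}(t).
\end{equation}

\emph{The null limit.} Define $\omega\in(0,\pi/2)$ by $\cos\omega=(n-m)/(n+m)$. Johnstone's theorem \cite[Thm.~1]{John}, specialized to the degrees of freedom in Theorem~\ref{real}, shows that along even $m$ the variable $(\ln\ell-2\ln\tan\omega)/\tau$ converges in law to $F_1$, where
\[
\tau^3=\frac{4}{(m+n)^2\sin^4\omega\cos^2\omega}.
\]
Here we have dropped his half-integer corrections, which change the centering by $O(1/m)=o(\tau)$ and the scale by a factor $1+o(1)$. Since $\ln\Lambda$ has the law of $\frac12\ln(1+\ell)$, the delta method gives the centering $-\ln\cos\omega=\mu_{m,n}$ and the scale $\frac12\tau\sin^2\omega=\nu_{m,n}$.

Bounded changes of $m$ and $n$ alter $\mu_{m,n}$ by $O(1/m)=o(\nu_{m,n})$ and $\nu_{m,n}$ by a factor $1+o(1)$. Hence (\ref{sand}) extends the limit to odd $m$. The calibrated threshold therefore satisfies
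\begin{equation}\label{thr}
\ln t=\mu_{m,n}+\nu_{m,n}\left(F_1^{-1}(1-P_F)+o(1)\right).
\end{equation}
In particular $t-1\to2c/(1-c)$, and assertion 1) follows from Corollary~\ref{roc}.

\emph{The effect of a weak signal.} We bound $T_{m,m}-T_{m-1,m-1}$ by comparison with a stationary model, a device used in \cite{BCS,BC}. The increments $I_{i,j}=T_{i,j}-T_{i-1,j}$ and $J_{i,j}=T_{i,j}-T_{i,j-1}$ satisfy $I_{i,0}=0$, $J_{i,i}=w_{ii}$ and, for $1\leq j<i$,
\begin{align*}
I_{i,j}&=w_{ij}+(I_{i,j-1}-J_{i-1,j})_+,\\
J_{i,j}&=w_{ij}+(J_{i-1,j}-I_{i,j-1})_+ .
\end{align*}
Replace the values $I_{i,0}=0$ by new independent $\mathrm{Geo}(\theta_i)$ variables. By induction, this can only increase each $I_{i,j}$ and decrease each $J_{i,j}$.

If $I\sim\mathrm{Geo}(a)$ and $J\sim\mathrm{Geo}(b)$ are independent, then $\min(I,J)\sim\mathrm{Geo}(ab)$ is independent of $I-J$. Each update above replaces this minimum by an independent copy, so it preserves the joint law of its two inputs. Each variable is an input to at most one update. By induction over the updates, the variables not yet used as inputs remain independent, with $I_{i,j}\sim\mathrm{Geo}(\theta_i)$ and $J_{i,j}\sim\mathrm{Geo}(\theta_j)$ in the modified system.

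In the original system, $I_{m,m-1}$ is therefore stochastically at most $\mathrm{Geo}(\theta_m)$. Since $T_{m,m}-T_{m-1,m-1}=I_{m,m-1}+w_{mm}$, for every integer $k\geq0$ we have
\[
\Pr(T_{m,m}-T_{m-1,m-1}>2k)\leq2\theta_m^{k+1}.
\]
Take $\theta_m=(1+\gamma)/t$ and all other $\theta_i=1/t$. For $m\geq2$, $\gamma<t-1$ and $2k\leq n-m$, (\ref{mono}) and (\ref{lpp}) give
\[
P_F\leq P_D\leq P_F^{m-1,n-1-2k}(t)+2\Big(\frac{1+\gamma}{t}\Big)^{k+1}.
\]
For fixed $k$, the first term on the right tends to $P_F$, by (\ref{thr}) and the null limit. If $\gamma<2c/(1-c)$, then $(1+\gamma)/t$ has a limit less than one. Letting $m\to\infty$ and then $k\to\infty$ proves assertion 2).
\end{IEEEproof}

\section{Conclusion}

For complex Gaussian data with at least $m$ noise-only samples at each look, we have extended the one-look, rank-one c.d.f. of \cite{CDAT} to the joint c.d.f. over any finite nested schedule, with arbitrary thresholds and covariance. With a common threshold on the unnormalized root, the determinant has order $n_K-m$. When one sample of each kind is added per look, the supremum over all looks has a closed-form c.d.f., and its null law is a transform of that of a real Roy statistic. The resulting detector has an exact false alarm probability over an unlimited observation period, and it detects a rank-one signal with probability one exactly when $\gamma\geq t-1$. The method relies on a unitary group integral and on identically distributed test samples, so it does not cover real data or a signal that appears partway through the record.

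\end{document}
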